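\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Sp}{\mathcal S}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}

\title{Principal angles between non-matching spline spaces, with an application to inexact local solvers in IETI-DP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We ask how far a spline space is from being contained in a spline space on a finer, non-matching grid. Both spaces live on the unit interval and have degree $p$ and maximum smoothness. If the knot spans are at least $h$ on the coarse grid and at most $h/\rho$ on the fine grid, where $\rho>1$, we show that the sine of the largest principal angle in $L^2$ is at most $C(\rho)\,q^{-2(\rho-1)}$, where $q=\min\{p+1,1/h\}$. For uniform grids, non-integer $\rho$ and large $q$, this bound is sharp up to the constant. We apply the result to the Fast Diagonalization preconditioner of Montardini, Sangalli, Schneckenleitner, Takacs and Tani for the local problems of a discontinuous Galerkin IETI-DP method. Consider uniform grids with $ph\le1$, a penalty parameter proportional to $p^2$, and an interior patch whose neighbors are finer by a non-integer factor $\rho$. For large $p$, the largest eigenvalue of the preconditioned local matrix is then of exact order $1+p^{5-4\rho}$. So, it stays bounded if and only if $\rho\ge5/4$. Next to a sufficiently coarser neighbor, it grows at least like $p^2$.

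\section{Introduction}
\label{sec:1}

In multi-patch Isogeometric Analysis, cf.~\cite{HCB}, the Symmetric Interior Penalty discontinuous Galerkin (SIPG) method lets every patch have its own grid. Each interface then carries two spline spaces, and in general neither contains the other. Dual-Primal IsogEometric Tearing and Interconnecting (IETI-DP) solvers handle this by attaching a copy of the neighboring trace spaces to each patch, cf.~\cite{DGS,HL,STdG}.

Montardini, Sangalli, Schneckenleitner, Takacs and Tani~\cite{MSSTT} precondition the resulting local problems with the Fast Diagonalization method~\cite{SangalliTani}. They split the local space by means of the $L^2$-projection $\Pi$ onto the trace space of the neighbor, and they obtain a tensor structure by dropping the penalty on $u-\Pi u$. Their bound for the dropped term is not robust in the spline degree $p$, since the penalty parameter is taken proportional to $p^2$. Based on their experiments, they suggest that no robust bound exists.

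The function $u$ in the dropped term is itself a spline of degree $p$. This raises a question about the two trace spaces alone: \emph{how well can an arbitrary spline on one grid be represented on a finer, non-matching grid if the degree is large?} In other words, we ask for the principal angles between the two spaces.

The available estimates do not decide whether these angles are small. The approximation error estimates in~\cite{TT,SMS,SMS2} are robust in $p$, but they involve derivatives of $u$, and the inverse inequality that would remove a derivative loses at least a factor $p$, see~\cite{TT}. Knot removal is well studied as an algorithm, cf.~\cite{LM}, and interpolation of holomorphic functions with fixed knots and growing degree is treated in~\cite{MS}. On the real line, cardinal splines of high degree resemble band-limited functions, cf.~\cite{Schoenberg}, which suggests exponentially small angles. We are not aware of an earlier estimate that shows any decay of the angles on a bounded interval.

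We show that the angles do decay, but only algebraically, and that the ratio of the grid sizes appears in the exponent. Consider splines of maximum smoothness on $(0,1)$, with knot spans at least $h$ on the coarse grid and at most $h/\rho$ on the fine grid, where $\rho>1$. Then every coarse spline $u$ satisfies
\[
 \|u-\Pi u\|_{L^2(0,1)}\le C(\rho)\,q^{-2(\rho-1)}\|u\|_{L^2(0,1)},
 \qquad q:=\min\{p+1,1/h\}.
\]
The sines of the $\nu$-th pair of principal angles are bounded by $C(\rho,\nu)\,q^{-2\nu(\rho-1)}$. For uniform grids and large $q$, this order is attained whenever none of $\rho,2\rho,\dots,\nu\rho$ is an integer.

For the preconditioner of~\cite{MSSTT}, it follows that the two sides of an interface behave differently. We consider interior patches with $ph\le1$ and a penalty parameter proportional to $p^2$. If a uniformly refined patch has a sufficiently coarser neighbor, we prove the suspected loss of robustness. If all neighbors are finer by a factor of at least $5/4$, the largest eigenvalue is bounded uniformly in $p$, whether or not the grids are nested. The number $5/4$ cannot be lowered.

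The proofs combine several classical ideas. The Cauchy transform of a B-spline is rational, cf.~\cite{CS}, and it turns the $L^2$-norm into a weighted Bergman norm, cf.~\cite{DGM}. The products in our estimates are modeled on the distance formula for M\"untz systems, cf.~\cite{BE}. The sign counting follows the usual treatment of fundamental splines, cf.~\cite{deBoor}. We prove all of these tools in the form that we need.

Section~\ref{sec:2} fixes the notation and recalls the preconditioner. In Section~\ref{sec:3}, we estimate the error of removing one knot from a spline. The principal angles are treated in Section~\ref{sec:4} and the preconditioner in Section~\ref{sec:5}. Section~\ref{sec:6} contains concluding remarks.

\section{Preliminaries}
\label{sec:2}

\subsection{Two spline spaces on one interface}

Let $p\ge1$ and $m:=p+1$. All knot vectors are $p$-open knot vectors on $[0,1]$ with simple interior knots, so the spline space $\Sp[p,\Xi]$ has maximum smoothness. For univariate functions, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the scalar product and the norm of $L^2$. We consider two knot vectors $\Xi$ and $\Sigma$, and we write $\Pi$ for the $L^2$-projection onto $\Sp[p,\Sigma]$.

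\begin{assumption}\label{ass:1}
There are $h>0$ and $\rho>1$ such that all non-empty knot spans of $\Xi$ have length at least $h$ and all knot spans of $\Sigma$ have length at most $h/\rho$.
\end{assumption}

We set $q:=\min\{m,1/h\}$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $I-\Pi:\Sp[p,\Xi]\to L^2(0,1)$ are the sines of the principal angles between the two spaces.

For an interior knot $t$ of $\Xi$, let $c_t(u)$ be the jump of $u^{(p)}$ at $t$, and define
\[
 d(t):=\frac{\min\{t,1-t\}}{h}\ge1,
 \qquad
 e_t:=(I-\Pi)\frac{(\cdot-t)_+^p}{p!}.
\]
Note that $e_t=0$ if $t\in\Sigma$. For $\nu\in\mathbb N$ and $u\in\Sp[p,\Xi]$, let
\[
 Q_\nu u:=\sum_{t\,:\,d(t)\ge\nu}c_t(u)\,e_t .
\]
The truncated power representation of $u$ shows $Q_1u=u-\Pi u$. At most $2\nu-2$ knots satisfy $d(t)<\nu$, so $Q_\nu$ and $I-\Pi$ agree on a subspace of codimension at most $2\nu-2$.

We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ depending only on $\rho$ and $\nu$, and $a\eqsim b$ if also $b\lesssim a$.

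\subsection{The local preconditioner}
\label{sec:2:2}

We recall the construction from~\cite[Section~3.2]{MSSTT} for an interior patch $k$ with parameter domain $\widehat\Omega=(0,1)^2$ and four neighbors $\ell$. All patches use tensor-product splines of degree $p$ and maximum smoothness. We assume that the parameterizations of adjacent patches agree on the common edge up to orientation. We can then identify the edge $\widehat\Gamma_\ell$ with $(0,1)$, the trace space of patch $k$ with a space $\Sp[p,\Xi_\ell]$, and that of the neighbor with a space $\Sp[p,\Sigma_\ell]$. The largest knot spans of the patches are $\widehat h_k$ and $\widehat h_\ell$, and $\widehat h_{k\ell}:=\min\{\widehat h_k,\widehat h_\ell\}$.

The local space consists of the tuples $v_e=(v,(v_\ell)_\ell)$, where $v$ is a spline on $\widehat\Omega$, $v_\ell\in\Sp[p,\Sigma_\ell]$, and all components vanish at the corners. Let $N_\Delta$ be its dimension. For a penalty parameter $\delta>0$, the matrix $\widehat D^{(k)}_{\Delta\Delta}$ represents
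\[
 \widehat d(v_e,v_e):=|v|_{H^1(\widehat\Omega)}^2
 +\sum_\ell\frac{\delta}{\widehat h_{k\ell}}\|v_\ell-v\|_{L^2(\widehat\Gamma_\ell)}^2 .
\]
For regular geometry functions, quasi-uniform grids and sufficiently large $\delta/p^2$, it is spectrally equivalent to the local SIPG matrix, uniformly in $p$ and the grid sizes, see~\cite[Lemma~4.2]{STdG} and~\cite[Lemma~4.13]{STcG}. We therefore work with $\widehat D^{(k)}_{\Delta\Delta}$.

Let $\varphi_0$ and $\varphi_1$ be the first and the last B-spline of $\Sp[p,\Sigma]$, and let
\[
 \Theta u:=u-u(0)\varphi_0-u(1)\varphi_1 .
\]
On $\Sp[p,\Sigma]$, this operator deletes the corner coefficients. We write $\Theta_\ell$ and $\Pi_\ell$ if $\Sigma=\Sigma_\ell$. The preconditioner $P^{(k)}$ is the additive Schwarz operator for the direct splitting into the tuples $(v,(\Theta_\ell\Pi_\ell v)_\ell)$ and $(0,(v_\ell)_\ell)$. It uses the $H^1$-norm on the first space and the penalty term on the second. Hence, $(P^{(k)})^{-1}$ represents
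\[
 \widetilde d(v_e,v_e):=\|v\|_{H^1(\widehat\Omega)}^2
 +\sum_\ell\frac{\delta}{\widehat h_{k\ell}}\|v_\ell-\Theta_\ell\Pi_\ell v\|_{L^2(\widehat\Gamma_\ell)}^2 .
\]
We denote the eigenvalues of $P^{(k)}\widehat D^{(k)}_{\Delta\Delta}$ by $\lambda_1\ge\dots\ge\lambda_{N_\Delta}$.

\section{The removal of a single knot}
\label{sec:3}

In this section, $m\ge1$ is any spline order. A \emph{knot set} $X$ is a finite multiset of real numbers with at least $m$ elements and multiplicities at most $m$. Knots are always counted with multiplicity.

Let $\Sp_m(X)$ be the space of all compactly supported real $u\in L^2(\mathbb R)$ such that $u^{(m)}$ is a linear combination of the Dirac derivatives $\delta_x^{(j)}$, where $x\in X$ and $j$ is less than the multiplicity of $x$. The B-splines of order $m$ with consecutive knots in $X$ form a basis of this space. After extension by zero, $\Sp[p,\Sigma]=\Sp_{p+1}(\Sigma)$. For a simple knot $t$, the jump $c_t(u)$ is the coefficient of $\delta_t$. For $t\notin X$, we define
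\[
 E_m(t,X):=\min\{\|u\|:u\in\Sp_m(X\cup\{t\}),\ c_t(u)=1\}.
\]
The minimizer is orthogonal to $\Sp_m(X)$. For $X=\Sigma$ and $m=p+1$, it is $e_t$.

\subsection{Splines as rational functions}

The Wallis integrals $W_j:=\int_0^\pi\sin^j\theta\dd\theta$ satisfy $2\pi/(j+1)\le W_j^2\le2\pi/j$. Let
\[
 f_u(z):=\Big\langle u^{(m)},\frac1{z-\cdot}\Big\rangle,
 \qquad
 \mathcal B_m(f):=\int_0^\infty\!\!\int_{\mathbb R}|f(x+iy)|^2y^{2m-1}\dd x\dd y .
\]

\begin{lemma}\label{lem:iso}
The map $u\mapsto f_u$ is a bijection from $\Sp_m(X)$ onto the real rational functions that are $O(|z|^{-m-1})$ at infinity and whose poles, counted with their order, belong to $X$. The residue at a simple knot $t$ is $c_t(u)$, and
\begin{equation}\label{eq:iso}
 \|u\|^2=\frac{W_{2m-1}}{\pi^2\,(m-1)!^2}\,\mathcal B_m(f_u).
\end{equation}
\end{lemma}
\begin{proof}
The distribution $\delta_x^{(j)}$ contributes the partial fraction $(-1)^jj!\,(z-x)^{-j-1}$. A combination of such distributions has a compactly supported $m$-fold primitive if and only if it annihilates the polynomials of degree less than $m$. This is the stated decay at infinity.

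With $\widehat u(\xi)=\int u(x)\ee^{-ix\xi}\dd x$, we have
\[
 f_u(z)=-i\int_0^\infty \ee^{iz\xi}(i\xi)^m\widehat u(\xi)\dd\xi
 \qquad\text{for }\operatorname{Im}z>0.
\]
Plancherel's theorem in $x$ and integration in $y$ give $\mathcal B_m(f_u)=2\pi^2\,4^{-m}(2m-1)!\,\|u\|^2$. Since $W_{2m-1}=2^{2m-1}(m-1)!^2/(2m-1)!$, this is~\eqref{eq:iso}.
\end{proof}

Given any interval $(a,b)$, we introduce the coordinate $w=s+i\theta$, $|\theta|<\pi$, by
\[
 \ee^w=\frac{z-a}{b-z},
 \qquad\text{i.e.,}\qquad
 z(w)=\frac{a+b}2+\frac{b-a}2\tanh\frac w2 .
\]
The upper half plane corresponds to $0<\theta<\pi$, and a point $x\in(a,b)$ corresponds to a real number $w_x$. We have $z'(w)=(z-a)(b-z)/(b-a)$ and $\operatorname{Im}z=|z'(w)|\sin\theta$. With $g(w):=f_u(z(w))\,z'(w)^{m+1/2}$, a change of variables gives
\begin{equation}\label{eq:strip}
 \mathcal B_m(f_u)=\int_0^\pi N(\theta)\sin^{2m-1}\theta\dd\theta,
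 \qquad
 N(\theta):=\int_{\mathbb R}|g(s+i\theta)|^2\dd s .
\end{equation}
The function $g$ is meromorphic for $|\theta|<\pi$ and real on the real axis. Its poles lie at the points $w_x$ with $x\in X\cap(a,b)$. Since poles of $f_u$ at $a$ or $b$ have order at most $m$, we have $g=O(\ee^{-|s|/2})$ as $|s|\to\infty$, uniformly in $\theta$.

\begin{lemma}\label{lem:strip}
Let $u\in\Sp_m(X)$, and let $J$ be the number of knots in $(a,b)$. Then
\[
 W_{2m-1}N(\tfrac\pi2)\le\mathcal B_m(f_u)
 \qquad\text{and}\qquad
 N(\theta)\le\Big(\frac2{\sin\theta}\Big)^{2J}N(\tfrac\pi2)
 \quad\text{for }0<\theta\le\tfrac\pi2 .
\]
\end{lemma}
\begin{proof}
Let $G$ be holomorphic and exponentially decaying in a horizontal strip. By Cauchy's theorem, the Fourier transform of $G(\cdot+i\theta)$ is $\ee^{-\theta\xi}$ times a function of $\xi$. So, $\int|G(s+i\theta)|^2\dd s$ is convex in $\theta$.

For $G=g$ on $0<\theta<\pi$, we obtain $N(\theta)+N(\pi-\theta)\ge2N(\pi/2)$. Together with~\eqref{eq:strip}, this is the first estimate.

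Next, let
\begin{equation}\label{eq:G}
 G(w):=g(w)\prod_{x\in X\cap(a,b)}\tanh\frac{w-w_x}2 .
\end{equation}
This function is holomorphic for $|\theta|<\pi$ and real on the real axis. So, $\int|G(s+i\theta)|^2\dd s$ is convex and even, and therefore non-decreasing for $\theta\ge0$. We have $|\tanh(w/2)|^2=(\cosh s-\cos\theta)/(\cosh s+\cos\theta)$. Hence, each factor in the product has modulus $1$ for $\theta=\pi/2$, and modulus at least $\tan(\theta/2)\ge\frac12\sin\theta$ for $0<\theta\le\pi/2$. The second estimate follows.
\end{proof}

\subsection{Lower and upper bounds}

\begin{lemma}\label{lem:lower}
For $0<t<b$ and every knot set $X$ with $t\notin X$,
\[
 E_m(t,X)\ge\frac{\big(t(1-t/b)\big)^{m-1/2}}{\sqrt{2m}\,(m-1)!}
 \prod_{x\in X\cap(0,b)}\frac{|x-t|}{x+t}.
\]
\end{lemma}
\begin{proof}
Let $u$ be the minimizer, let $a=0$, and define $G$ by~\eqref{eq:G}, without a factor for $t$. The only pole of $G$ is $w_t$. Its residue $\varrho$ satisfies
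\[
 |\varrho|=\big(t(1-t/b)\big)^{m-1/2}\prod_{x\in X\cap(0,b)}\frac{|x-t|}{x+t-2xt/b}.
\]
We integrate $G(w)/\cosh\frac{w-w_t}2$ over the lines $\theta=\pm\pi/2$. There, $|G|=|g|$ and $|\cosh\frac{w-w_t}2|^2=\frac12\cosh(s-w_t)$. The residue theorem and the Cauchy--Schwarz inequality give $2\pi|\varrho|\le2\sqrt{2\pi N(\pi/2)}$. Using~\eqref{eq:iso}, Lemma~\ref{lem:strip} and $W_{2m-1}^2\ge\pi/m$, we obtain $\|u\|^2\ge\varrho^2/(2m\,(m-1)!^2)$.
\end{proof}

For $0<t<1$, we abbreviate
\begin{equation}\label{eq:omega}
 \omega_m(t):=\frac{\big(t(1-t)\big)^{m-1/2}}{\sqrt{2m}\,(m-1)!},
 \qquad\text{so that}\qquad
 \frac{\omega_m(t)}{\omega_{m-1}(t)}=\frac{t(1-t)}{\sqrt{m(m-1)}} .
\end{equation}
The next lemma is the counterpart of Lemma~\ref{lem:lower}. It is essential that the number $J$ of knots may be proportional to $m$. To achieve this, we damp the factors of a Blaschke product.

\begin{lemma}\label{lem:upper}
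Let $\eta>0$ and $1\le D\le K$, and let $J\ge3$ be an integer with $4J+2\le m$ and $(K+J)\eta\le1/2$. Let $t=D\eta<x_1<\dots<x_J$ with $x_j\le(K+j)\eta$. Then there is a spline $u$ of order $m$ on $[0,1]$ with simple interior knots $t,x_1,\dots,x_J$ such that $u(0)=u(1)=0$, $c_t(u)=1$ and
\[
 \|u^{(r)}\|\le72\,\omega_{m-r}(t)\Big(\frac KD\Big)^2\Big(\frac{50K}J\Big)^{2D}
 \qquad\text{for }r=0,1 .
\]
\end{lemma}
\begin{proof}
We take $(a,b)=(0,1)$ and $\zeta:=\ee^{w-w_t}=\frac{z(1-t)}{t(1-z)}$. Then $\arg\zeta=\theta$. The points $t$ and $x_j$ correspond to $\zeta=1$ and $\zeta=1/\tau_j$, where $\tau_j:=\frac{t(1-x_j)}{x_j(1-t)}\in(0,1)$. With $\kappa_j:=\sqrt{J/j}$ and $a_j:=\frac{\kappa_j-1}{\kappa_j+1}$, let
\[
 R_0(\zeta):=\frac{\tau_1\tau_2\zeta}{(1-\tau_1\zeta)(1-\tau_2\zeta)}
 \prod_{j=3}^J\frac{1+a_j\tau_j\zeta}{1-\tau_j\zeta},
 \qquad
 R_1(\zeta):=\frac{(1-t+t\zeta)^2}{\zeta}R_0(\zeta).
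\]
Since $(1-t+t\zeta)^2/\zeta=\frac{t(1-t)}{z(1-z)}$, the function
\[
 f(z):=\Big(\frac{t(1-t)}{z(1-z)}\Big)^{m-r}\frac{R_r(\zeta)}{R_0(1)\,(z-t)}
\]
is the same for $r=0$ and $r=1$. It has poles of order at most $m-1$ at $0$ and $1$, simple poles at the $x_j$ and at $t$, and residue $1$ at $t$. It is $O(|z|^{-2m-1})$ at infinity. By Lemma~\ref{lem:iso}, it represents a spline $u$ of order $m$ with the required knots, end values and jump. It also represents $u'$ as a spline of order $m-1$.

First, we bound $R_r$. For $0<\theta<\pi$, we have $|1-\tau_j\zeta|\ge\max\{1,|\tau_j\zeta|\}\sin\theta$. Moreover,
\[
 |1+a_j\tau_j\zeta|^2-|1-\tau_j\zeta|^2
 =2(1+a_j)|\tau_j\zeta|\cos\theta-(1-a_j^2)|\tau_j\zeta|^2\le\kappa_j\cos^2\theta .
\]
By Bernoulli's inequality, the squared modulus of the $j$-th factor of the product is at most $1+\kappa_j\cot^2\theta\le\sin^{-2\kappa_j}\theta$. Since $\tau_j|1-t+t\zeta|\le\max\{1,|\tau_j\zeta|\}$, the factor in front of the product is bounded by $\sin^{-2}\theta$, both in $R_0$ and in $R_1$. As $2+\sum_{j=3}^J\kappa_j\le2J$, we obtain $|R_r|\le\sin^{-2J}\theta$.

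Now, we use~\eqref{eq:strip} for the order $\mu:=m-r$. We have
\[
 |g|^2=\big(t(1-t)\big)^{2\mu-1}\frac{|\zeta|}{|\zeta-1|^2}\,\frac{|R_r(\zeta)|^2}{R_0(1)^2}
 \qquad\text{and}\qquad
 \int_{\mathbb R}\frac{|\zeta|}{|\zeta-1|^2}\dd s\le\frac\pi{\sin\theta}.
\]
Since $4J\le\mu-1$, this gives $\mathcal B_\mu(f)\le\pi W_{\mu-1}(t(1-t))^{2\mu-1}R_0(1)^{-2}$. By~\eqref{eq:iso},
\[
 \|u^{(r)}\|\le3\,\omega_\mu(t)/R_0(1).
\]

It remains to bound $R_0(1)$ from below. For $0\le a\le1$ and $0\le\tau<1$, we have $\log\frac{1-\tau}{1+a\tau}\le-(1+a)\tau$. Thus,
\[
 \frac1{R_0(1)}\le\frac1{\tau_1\tau_2}\exp\Big(-\sum_{j=3}^J(1+a_j)\tau_j\Big).
\]
From $\tau_j\ge\frac D{K+j}-t\ge\frac D{2(K+j)}$, we get $1/(\tau_1\tau_2)\le24(K/D)^2$. Using also $2-2\sqrt{j/J}\le1+a_j\le2$ and $2Jt\le D$, we get
\[
 \sum_{j=3}^J(1+a_j)\tau_j
 \ge\sum_{j=3}^J\frac{2D}{K+j}-\sum_{j=3}^J\frac{2D}{\sqrt{jJ}}-2Jt
 \ge2D\log\frac J{4K}-5D .
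\]
The claim follows since $4\ee^{5/2}\le50$.
\end{proof}

\subsection{Moving the knots}

Let $X$ and $Y$ be knot sets that do not contain $t$. We call $Y$ \emph{denser than $X$ at $t$} if every closed interval with end point $t$ contains at least as many knots of $Y$ as of $X$.

\begin{lemma}\label{lem:mono}
If $Y$ is denser than $X$ at $t$, then $E_m(t,Y)\le E_m(t,X)$.
\end{lemma}
\begin{proof}
Deleting knots cannot decrease $E_m$. After deleting the outermost knots of $Y$, both sets have equally many knots on each side of $t$, and the $j$-th knot of $Y$ on either side is at least as close to $t$ as that of $X$. Shifting the $j$-th knots of both sets outwards by $j\varepsilon$ makes all knots simple. The B-splines, as elements of $L^2$, and their jumps at $t$ depend continuously on $\varepsilon\ge0$, and so does $E_m$. We may therefore assume that all knots are simple. We move them one at a time, starting next to $t$. By symmetry, it suffices to move one knot on the right of $t$ towards $t$, without passing another knot.

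Write $X\cup\{t\}=\{x_0<\dots<x_J\}$, where $t=x_l$ and $J\ge m$, and let $x_{J+1}:=\infty$. Let $u$ be the minimizer, with $u^{(m)}=\sum_jc_j\delta_{x_j}$. Since $u$ is orthogonal to the B-splines on $X$, the divided differences of order $m$ on $X$ of its $m$-fold primitives vanish. So, there is a function $F$ with $F^{(m)}=(-1)^mu$ and $F=0$ on $X$. Integration by parts gives $(v,u)=\langle v^{(m)},F\rangle$ for every compactly supported spline $v$ of order $m$ with simple knots. In particular, $F(t)=\|u\|^2$. We claim that
\begin{equation}\label{eq:signs}
 (-1)^{j-l}c_j\ge0
 \quad\text{and}\quad
 (-1)^{j-l}F\ge0\ \text{ on }(x_j,x_{j+1})
 \qquad\text{for }j\ge l .
\end{equation}

To see this, let $H$ be a natural spline, i.e., $H^{(m)}\in\Sp_m(X\cup\{t\})$, with at least $S\ge m$ sign changes. Each of the first $m$ differentiations loses at most one sign change, and $H^{(m)}\neq0$. Each of the next $m$ differentiations gains at least one, since the support is compact. So, the $J+1$ coefficients of $H^{(2m)}$ have at least $S$ sign changes. In particular, $S\le J$.

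We apply this to $H=F+\varepsilon A$, where $A$ is the natural spline interpolant with $A(x_i)=(-1)^{i-l}$. Then $H$ has $J$ sign changes, so the coefficients of $H^{(2m)}$ alternate. The limit $\varepsilon\downarrow0$ and $c_l=1$ give the first part of~\eqref{eq:signs}. If the second part failed at some $y\in(x_j,x_{j+1})$, we could reverse the signs of $A(x_i)$ for $i>j$. For small $\varepsilon>0$, the function $H$ would then alternate on $x_0,\dots,x_j,y,x_{j+1},\dots,x_J$, which contradicts $S\le J$.

Finally, replace $x_j$, where $j>l$, by $x_j^*\in(x_{j-1},x_j)$, and mark the new quantities with a star. Then
\[
 \|u^*\|^2+c_jF^*(x_j)=(u,u^*)=\|u\|^2+c_j^*F(x_j^*).
\]
By~\eqref{eq:signs}, we have $c_jF^*(x_j)\ge0\ge c_j^*F(x_j^*)$. So, $\|u^*\|\le\|u\|$.
\end{proof}

As a first consequence, we control the end values of the functions $e_t$.

\begin{lemma}\label{lem:end}
With $m=p+1$, both $t\,e_t(0)^2$ and $(1-t)\,e_t(1)^2$ are at most $(2m-1)\|e_t\|^2$.
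\end{lemma}
\begin{proof}
We may assume $t\notin\Sigma$. Move the $m$-fold knot $0$ of $\Sigma$ to $-\varepsilon t$, and let $u_\varepsilon$ be the minimizer for the new knot set. This set is denser at $t$ than the dilated set $t+(1+\varepsilon)(\Sigma-t)$. Lemma~\ref{lem:mono} and scaling give $\|u_\varepsilon\|^2\le(1+\varepsilon)^{2m-1}\|e_t\|^2$. On $(0,1)$, the difference $u_\varepsilon-e_t$ belongs to $\Sp[p,\Sigma]$ and is thus orthogonal to $e_t$. Hence,
\[
 \|u_\varepsilon\|_{L^2(-\varepsilon t,0)}^2+\|u_\varepsilon-e_t\|_{L^2(0,1)}^2
 \le\big((1+\varepsilon)^{2m-1}-1\big)\|e_t\|^2 .
\]
In particular, the first polynomial piece of $u_\varepsilon$ converges to that of $e_t$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives the estimate at $0$. The estimate at $1$ follows by reflection.
\end{proof}

\section{The angles between the trace spaces}
\label{sec:4}

Throughout this section, Assumption~\ref{ass:1} holds, $m=p+1$ and $r\in\{0,1\}$. We use Lemma~\ref{lem:lower} with $b=qh$ and $t=dh$, where $d\le q/2$. Either $b=1$, or $q=m$ and $(1-t/b)^m\ge4^{-d}$. In both cases,
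\begin{equation}\label{eq:lower}
 E_{m-r}(t,X)\ge4^{-d}\,\omega_{m-r}(t)\prod_{x\in X\cap(0,qh)}\frac{|x-t|}{x+t}.
\end{equation}

We start with the knots near the end points.

\begin{lemma}\label{lem:near}
There is a constant $C_1\ge3$, depending only on $\rho$, such that
\[
 |c_t(u)|\,\|e_t\|\le\Big(\frac hm\Big)^r\Big(\frac{C_1d}q\Big)^{2(\rho-1)d}\|u^{(r)}\|
\]
for all $u\in\Sp[p,\Xi]$ and all interior knots $t$ of $\Xi$ with $d:=d(t)\le q/20$.
\end{lemma}
\begin{proof}
We may assume $t=dh\notin\Sigma$. Since $q\ge20$, we can apply Lemma~\ref{lem:upper} with $\eta=h/\rho$, $D=K=\rho d$, $J=\lfloor q/5\rfloor\ge q/7$, and the first $J$ knots of $\Sigma$ on the right of $t$. It gives
\[
 \|e_t\|=E_m(t,\Sigma)\le72\,\omega_m(t)\,(350\rho d/q)^{2\rho d}.
\]

The function $u^{(r)}$, extended by zero, is a spline of order $m-r$ with the same interior knots and the same jump $c_t(u)$. We apply~\eqref{eq:lower} to it. The $j$-th knot of $\Xi$ on the left of $t$ contributes a factor of at least $j/(2d)$, and the $j$-th knot on the right a factor of at least $j/(j+2d)$. Moreover,
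\[
 \prod_{j\le d}\frac j{2d}\ge(2\ee)^{-d},
 \qquad
 \prod_{j\le q}\frac j{j+2d}\ge\exp\Big(-\int_0^q\log\Big(1+\frac{2d}x\Big)\dd x\Big)\ge\Big(\frac d{\ee q}\Big)^{2d}.
\]
So, $\|u^{(r)}\|\ge|c_t(u)|\,\omega_{m-r}(t)\,(8\ee^3)^{-d}(d/q)^{2d}$. By~\eqref{eq:omega}, we have $\omega_m(t)/\omega_{m-r}(t)\le(2dh/m)^r$. Since $d\ge1$ and $\rho>1$, the product of the remaining factors is at most $C_1^{2(\rho-1)d}$ for a suitable $C_1$.
\end{proof}

We fix $\gamma:=q/(\ee^2C_1)\le q/20$. An interior knot $t$ of $\Xi$ is called \emph{central} if $d(t)>\gamma$. The contribution of the central knots is exponentially small.

\begin{lemma}\label{lem:far}
There is a constant $c>0$, depending only on $\rho$, such that
\[
 \Big\|\sum_{t\in Z}c_t(u)\,e_t\Big\|\lesssim\Big(\frac hm\Big)^r\ee^{-cq}\,\|u^{(r)}\|
\]
for all $u\in\Sp[p,\Xi]$ and every set $Z$ of central knots.
\end{lemma}
\begin{proof}
We may assume $Z\cap\Sigma=\emptyset$. Let
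\[
 L:=\Big\lceil\frac{\rho m}{\rho-1}\Big\rceil,
 \qquad
 j_0:=\Big\lfloor\gamma\min\Big\{\frac12,\frac{\sqrt\rho-1}{10}\Big\}\Big\rfloor,
\]
and let $U_t:=[t-Lh,t+Lh]\cap[0,1]$. For fixed $t\in Z$, we compare four knot sets. The first three contain both end points of $U_t$ with multiplicity $m$.
\begin{itemize}
\item The other knots of $X_0$ are those of $\Xi$ in the interior of $U_t$, except $t$.
\item The other knots of $X_1$ are the points $t+jh$, $j\in\mathbb Z\setminus\{0\}$, in the interior of $U_t$.
\item $X_2$ arises from $X_1$ by moving $t+jh$ to $y_j:=t+jh/\rho$ for $j=1,\dots,j_0$.
\item $Y$ consists of the knots of $\Sigma$ in $U_t$.
\end{itemize}

By Assumption~\ref{ass:1}, $X_1$ is denser than $X_0$ at $t$. Also, $Y$ is denser than $X_2$ at $t$. Indeed, if $x$ is in the interior of $U_t$, the closed interval between $t$ and $x$ contains at least $\lfloor\rho|x-t|/h\rfloor$ knots of $Y$ and at most that many of $X_2$. At an end point of $U_t$ that equals $0$ or $1$, both counts increase by $m$. At any other end point, the count is $L-1+m$ for $X_2$ and at least $\lfloor\rho L\rfloor\ge L+m$ for $Y$.

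Next, we compare $X_2$ with $X_1$. Let $f$ be the rational function of the minimizer for $X_1$, and let
\[
 \phi(z):=\prod_{j=1}^{j_0}\frac{z-t-jh}{\rho\,(z-y_j)} .
\]
Since $\phi(t)=1$, the product $f\phi$ represents an admissible spline for $X_2$. We use~\eqref{eq:strip} for $f$ and $(a,b)=(t-\gamma h,t+\gamma h)\subset U_t$. This interval contains $J\le2\gamma+1$ knots of $X_1\cup\{t\}$.

Let $\widetilde z:=(z-t)/(\gamma h)=\tanh(w/2)$. If $|\widetilde z|\ge3/4$, then $|z-y_j|\ge\gamma h/4$. Otherwise, $\theta<\pi/2$ and $\operatorname{Im}\widetilde z=\frac12|1-\widetilde z^2|\sin\theta\ge\frac15\sin\theta$. In both cases, $|z-y_j|\ge\gamma h\chi/10$, where $\chi:=2\sin\theta$ for $\theta\le\pi/6$ and $\chi:=1$ for $\theta>\pi/6$. Therefore,
\[
 |\phi|\le\rho^{-j_0}\Big(1+\frac{10j_0}{\gamma\chi}\Big)^{j_0}\le\rho^{-j_0/2}\chi^{-j_0}.
\]
The second estimate of Lemma~\ref{lem:strip} yields
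\[
 \rho^{j_0}\mathcal B_m(f\phi)\le\mathcal B_m(f)
 +N(\tfrac\pi2)\int_0^{\pi/6}(2\sin\theta)^{-2j_0}\Big(\frac2{\sin\theta}\Big)^{2J}\sin^{2m-1}\theta\dd\theta .
\]
Since $2J+2j_0\le m/4+2\le2m-1$, the integrand is largest at $\theta=\pi/6$, where it equals $2^{4J+1-2m}\le32\cdot2^{-m}$. By the first estimate of Lemma~\ref{lem:strip}, $N(\pi/2)\le\sqrt m\,\mathcal B_m(f)$. So, $\mathcal B_m(f\phi)\lesssim\rho^{-j_0}\mathcal B_m(f)$. Together with Lemma~\ref{lem:mono}, we obtain
\begin{equation}\label{eq:chain}
 E_m(t,Y)\le E_m(t,X_2)\lesssim\rho^{-j_0/2}E_m(t,X_1)\le\rho^{-j_0/2}E_m(t,X_0).
\end{equation}

It remains to sum over $t$. The minimizer $v_t$ for $Y$ is supported in $U_t$ and satisfies $(I-\Pi)v_t=e_t$. For every polynomial $\psi$ of degree at most $p$, the restriction of $u-\psi$ to $U_t$ belongs to $\Sp_m(X_0\cup\{t\})$. Let $\psi$ be the Legendre projection of $u$ on $U_t$. Its standard error estimate gives
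\[
 |c_t(u)|\,E_m(t,X_0)\le\|u-\psi\|_{L^2(U_t)}\le(|U_t|/m)^r\,\|u^{(r)}\|_{L^2(U_t)} .
\]
We have $|U_t|\le\min\{2Lh,1\}\lesssim qh$, and each point lies in at most $\min\{2L+1,1/h\}\lesssim q$ of the intervals $U_t$. Using~\eqref{eq:chain}, we conclude
\[
 \Big\|\sum_{t\in Z}c_t(u)v_t\Big\|^2
 \lesssim q\sum_{t\in Z}c_t(u)^2\|v_t\|^2
 \lesssim q^{2+2r}\rho^{-j_0}\Big(\frac hm\Big)^{2r}\|u^{(r)}\|^2 .
\]
Since $q\lesssim j_0+1$, an application of $I-\Pi$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:Q}
For all $\nu\in\mathbb N$ and $u\in\Sp[p,\Xi]$,
\[
 \|Q_\nu u\|\lesssim(h/m)^r\,q^{-2\nu(\rho-1)}\|u^{(r)}\| .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:far} covers the central knots. For the knots with $\nu\le d(t)\le\gamma$, we use the triangle inequality and Lemma~\ref{lem:near}. The function $d\mapsto d\log(C_1d/q)$ has derivative at most $-1$ on $(0,\gamma]$. At each end of the interval, the values $d(t)$ differ by at least $1$. Thus,
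\[
 \sum_{\nu\le d(t)\le\gamma}\Big(\frac{C_1d(t)}q\Big)^{2(\rho-1)d(t)}
 \le2\Big(\frac{C_1\nu}q\Big)^{2(\rho-1)\nu}\sum_{j=0}^\infty\ee^{-2(\rho-1)j}
 \lesssim q^{-2\nu(\rho-1)} .\qedhere
\]
\end{proof}

Now, we construct splines for which these bounds are attained.

\begin{lemma}\label{lem:sharp}
Let $\Xi$ and $\Sigma$ be uniform with grid sizes $h$ and $h/\rho$, and let none of $\rho,2\rho,\dots,\nu\rho$ be an integer. There is a number $q_0$, depending only on $\rho$ and $\nu$, such that for $q\ge q_0$ the estimate
\[
 \|u-\Pi u\|\gtrsim q^{-2\nu(\rho-1)}\Big(\|u\|+\frac hm\|u'\|\Big)
\]
holds on a $2\nu$-dimensional subspace of $\Sp[p,\Xi]\cap H^1_0(0,1)$.
\end{lemma}
\begin{proof}
Let $q\ge20\nu$, and let $Z$ be the set of the $2\nu$ knots with $d(t)\le\nu$. By assumption, $Z\cap\Sigma=\emptyset$. For $t\in Z$, let $u_t$ be the spline from Lemma~\ref{lem:upper} with $\eta=h$, $D=d(t)$, $K=\nu$, $J=\lfloor q/5\rfloor$ and $x_j=(\nu+j)h$, reflected if $t>1/2$. Then $c_{t'}(u_t)=0$ for $t'\in Z\setminus\{t\}$, so the $u_t$ are linearly independent. For $u=\sum_{t\in Z}\alpha_tu_t$, Lemma~\ref{lem:upper} and~\eqref{eq:omega} give
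\[
 \|u\|+\frac hm\|u'\|\lesssim\beta:=\max_{t\in Z}|\alpha_t|\,\omega_m(t)\,q^{-2d(t)} .
\]

We have $u-\Pi u=v+Q_{\nu+1}u$, where $v:=\sum_{t\in Z}\alpha_te_t$ belongs to $\Sp_m(\Sigma\cup Z)$ and satisfies $c_t(v)=\alpha_t$. For $t=dh\in Z$, we apply~\eqref{eq:lower} with $X=(\Sigma\cup Z)\setminus\{t\}$. Each knot from $Z$ contributes a factor of at least $1/(2\nu+1)$. The knots from $\Sigma$ contribute
\[
 \prod_{1\le j<\rho q}\frac{|j-\rho d|}{j+\rho d}\gtrsim q^{-2\rho d},
\]
since no factor vanishes and the logarithm of the $j$-th factor is $-2\rho d/j+O(j^{-3})$. The knots $t>1/2$ are treated by reflection. Hence,
\[
 \|v\|\gtrsim\max_{t\in Z}|\alpha_t|\,\omega_m(t)\,q^{-2\rho d(t)}\ge q^{-2\nu(\rho-1)}\beta .
\]
By Lemma~\ref{lem:Q}, $\|Q_{\nu+1}u\|\lesssim q^{-2(\nu+1)(\rho-1)}\beta$. This is at most $\|v\|/2$ if $q$ is large enough.
\end{proof}

We can now answer the question from the introduction.

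\begin{theorem}\label{thm:angles}
Let Assumption~\ref{ass:1} hold, and let $q=\min\{p+1,1/h\}$.
\begin{enumerate}
\item[(a)] All $u\in\Sp[p,\Xi]$ satisfy
\[
 \|u-\Pi u\|\lesssim q^{-2(\rho-1)}\min\Big\{\|u\|,\frac hp\|u'\|\Big\}.
\]
Moreover, $\sigma_{2\nu-1}\lesssim q^{-2\nu(\rho-1)}$ whenever $2\nu-1\le\dim\Sp[p,\Xi]$.
\item[(b)] If the grids are uniform with grid sizes $h$ and $h/\rho$, none of $\rho,2\rho,\dots,\nu\rho$ is an integer, and $q\ge q_0(\rho,\nu)$, then
\[
 \sigma_{2\nu-1}\eqsim\sigma_{2\nu}\eqsim q^{-2\nu(\rho-1)} .
\]
\end{enumerate}
The constants depend only on $\rho$ and $\nu$.
\end{theorem}
\begin{proof}
The first estimate is Lemma~\ref{lem:Q} for $\nu=1$. Since $I-\Pi=Q_\nu$ on a subspace of codimension at most $2\nu-2$, the same lemma and the min-max principle bound $\sigma_{2\nu-1}$ from above. Lemma~\ref{lem:sharp} and the max-min principle bound $\sigma_{2\nu}$ from below.
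\end{proof}

\begin{remark}
The algebraic rate is caused by the knots next to the end points. If the knots of $\Xi$ with $d(t)<\nu$ are inserted into $\Sigma$, then $I-\Pi=Q_\nu$. So, at most $2\nu-2$ additional knots multiply the exponent in the bound for $\sigma_1$ by $\nu$. If all non-central knots are inserted, $\sigma_1$ is exponentially small in $q$ by Lemma~\ref{lem:far}. On the other hand, part~(b) shows that $\sigma_1$ does not tend to zero if only the degree is raised on two fixed, sufficiently fine, non-nested uniform grids.
\end{remark}

\section{Spectral analysis of the local preconditioner}
\label{sec:5}

We return to the setting of Section~\ref{sec:2:2}. First, we turn Lemma~\ref{lem:Q} into a trace estimate that includes the deletion of the corner coefficients.

\begin{lemma}\label{lem:trace}
Let Assumption~\ref{ass:1} hold with $ph\le\rho$. Then all $v\in\Sp[p,\Xi]\otimes H^1(0,1)$ satisfy
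\[
 \|\Theta Q_\nu v(\cdot,0)\|^2\lesssim h\,p^{-1-4\nu(\rho-1)}\|v\|_{H^1(\widehat\Omega)}^2 .
\]
\end{lemma}
\begin{proof}
Here, $q\eqsim p$. Let $\xi<h$ be the first positive knot of $\Sigma$. Then $\|\varphi_0\|^2=\xi/(2m-1)$, and the situation at $1$ is analogous. So, Lemma~\ref{lem:end} gives $\|\Theta e_t\|\le3\|e_t\|$.

Any linear combination $e$ of the $e_t$ is a polynomial of degree at most $p$ on $(0,\xi)$. Its Legendre expansion gives $e(0)^2\le m^2\xi^{-1}\|e\|^2$, and hence $\|\Theta e\|\le(1+2\sqrt m)\|e\|$.

In the proof of Lemma~\ref{lem:Q}, we use the first bound for each non-central knot. We use the second bound for the sum over the central knots, where $\ee^{-cq}$ absorbs the factor $\sqrt m$. This yields
\begin{equation}\label{eq:ThetaQ}
 \|\Theta Q_\nu u\|\lesssim(h/p)^r\,p^{-2\nu(\rho-1)}\|u^{(r)}\|\qquad\text{for }r=0,1 .
\end{equation}
Let $\psi(\cdot,y):=\Theta Q_\nu v(\cdot,y)$. The fundamental theorem of calculus gives
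\[
 \|\psi(\cdot,0)\|^2\le\|\psi\|_{L^2(\widehat\Omega)}
 \big(\|\psi\|_{L^2(\widehat\Omega)}+2\|\partial_y\psi\|_{L^2(\widehat\Omega)}\big).
\]
We estimate the first factor by~\eqref{eq:ThetaQ} with $r=1$. Since $\partial_y$ commutes with $\Theta Q_\nu$, we can estimate the second factor by~\eqref{eq:ThetaQ} with $r=0$.
\end{proof}

\begin{theorem}\label{thm:prec}
Consider an interior patch as in Section~\ref{sec:2:2}, and let $\rho>1$.
\begin{enumerate}
\item[(a)] Assume that each neighbor $\ell$ satisfies one of the following conditions:
\begin{itemize}
\item $\Sp[p,\Xi_\ell]\subseteq\Sp[p,\Sigma_\ell]$, or
\item $p\widehat h_\ell\le1$, and all non-empty knot spans of $\Xi_\ell$ have length at least $\rho\widehat h_\ell$.
\end{itemize}
Then
\[
 \max\{\lambda_1,\,1/\lambda_{N_\Delta-1}\}\lesssim1+\delta\,p^{3-4\rho},
\]
and $\lambda_{8\nu-7}\lesssim1+\delta\,p^{-1-4\nu(\rho-1)}$ whenever $8\nu-7\le N_\Delta$.
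\end{enumerate}
Now, let patch $k$ have a uniform grid with $n\ge p$ knot spans in each direction.
\begin{enumerate}
\item[(b)] If $\rho$ is not an integer, $p\ge q_0(\rho,1)$, and some neighbor has a uniform grid of size $\widehat h_k/\rho$, then $\lambda_1\gtrsim1+\delta\,p^{3-4\rho}$.
\item[(c)] If some neighbor satisfies $\dim\Sp[p,\Sigma_\ell]\le n-3$, then $\lambda_1\ge\delta/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a spline $v\ne0$ that vanishes at the corners, let
\[
 \Lambda(v):=\|v\|_{H^1(\widehat\Omega)}^{-2}\sum_\ell\frac\delta{\widehat h_{k\ell}}
 \|v-\Theta_\ell\Pi_\ell v\|_{L^2(\widehat\Gamma_\ell)}^2,
\]
and let $\Lambda(0):=0$. The triangle inequality gives
\begin{equation}\label{eq:up}
 \widehat d(v_e,v_e)\le2(1+\Lambda(v))\,\widetilde d(v_e,v_e).
\end{equation}
If $v$ has mean value zero, the Poincar\'e inequality gives $\|v\|_{H^1}^2\le2|v|_{H^1}^2$, and therefore
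\begin{equation}\label{eq:down}
 \widetilde d(v_e,v_e)\le4(1+\Lambda(v))\,\widehat d(v_e,v_e).
\end{equation}
The choice $v_\ell=\Theta_\ell\Pi_\ell v$ shows $\lambda_1\ge\Lambda(v)$. For $p\ge2$, the choice $v=0$ shows $\lambda_1\ge1$.

We begin with (a). Since $v$ vanishes at the corners, we have $v-\Theta_\ell\Pi_\ell v=\Theta_\ell(I-\Pi_\ell)v$ on each edge. This is zero on the edges with nested spaces. On the other edges, $\widehat h_{k\ell}=\widehat h_\ell$, and Lemma~\ref{lem:trace} applies with $h:=\rho\widehat h_\ell$. On a subspace of codimension at most $4(2\nu-2)$, the traces of $v$ satisfy $(I-\Pi_\ell)v=Q_\nu v$ on all of these edges. There,
\[
 \Lambda(v)\lesssim\delta\,p^{-1-4\nu(\rho-1)} .
\]
The min-max principle and~\eqref{eq:up} give the bound for $\lambda_{8\nu-7}$, and for $\nu=1$ the bound for $\lambda_1$. The bound for $\lambda_{N_\Delta-1}$ follows from~\eqref{eq:down}, which holds on a subspace of codimension one.

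For (b) and (c), let $h:=1/n$, and let the edge in question be $y=0$. For (b), take $u\ne0$ from Lemma~\ref{lem:sharp} with $\nu=1$, and let $v(x,y):=u(x)(1-y/h)_+^p$. Then
\[
 \|v\|_{H^1(\widehat\Omega)}^2=\frac h{2p+1}\|u\|_{H^1(0,1)}^2+\frac{p^2}{(2p-1)h}\|u\|^2
 \lesssim\frac ph\Big(\|u\|+\frac hm\|u'\|\Big)^2 .
\]
Since $\|u-\Theta_\ell\Pi_\ell u\|\ge\|u-\Pi_\ell u\|$ and $p\le q\le p+1$, Lemma~\ref{lem:sharp} gives $\Lambda(v)\gtrsim\delta\,p^{3-4\rho}$.

For (c), we use the inverse inequality $\|u'\|\le2\sqrt3\,h^{-1}\|u\|$ from~\cite{TT}. It holds for all $u\in\Sp[p,\Xi_\ell]$ whose derivatives of odd order less than $p$ vanish at $0$ and $1$. These splines form a space of dimension at least $n$. So, there is such a spline $u\ne0$ with $u(0)=u(1)=0$ and $\Pi_\ell u=0$. The function $v(x,y):=u(x)(1-y/(ph))_+^p$ is a spline on the patch, and
\[
 \|v\|_{H^1(\widehat\Omega)}^2\le\frac h2\|u\|_{H^1(0,1)}^2+\frac1h\|u\|^2\le\frac8h\|u\|^2 .
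\]
Since $\widehat h_{k\ell}\le h$, we obtain $\Lambda(v)\ge\delta/8$.
\end{proof}

For the usual penalty parameter, we obtain the announced threshold.

\begin{corollary}\label{cor:threshold}
Let $\delta=\delta_0p^2$. Consider an interior patch with a uniform grid and $p\widehat h_k\le1$. Let its neighbors have uniform grids of size $\widehat h_k/\rho$, where $\rho>1$ is not an integer. Then, for $p\ge q_0(\rho,1)$,
\[
 \lambda_1\eqsim1+p^{5-4\rho},
\]
with constants depending only on $\rho$ and $\delta_0$. In particular, $\lambda_1$ is bounded uniformly in $p$ and $\widehat h_k$ if and only if $\rho\ge5/4$. For every $\rho>1$, fewer than $2/(\rho-1)$ eigenvalues exceed a constant that depends only on $\rho$ and $\delta_0$.
\end{corollary}
\begin{proof}
Combine parts (a) and (b) of Theorem~\ref{thm:prec}. For the last statement, take $\nu=\lceil1/(4\rho-4)\rceil$, so that $8\nu-8<2/(\rho-1)$.
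\end{proof}

\begin{remark}
Part~(a) of Theorem~\ref{thm:prec} only needs a lower bound on the grid ratio. If it applies with $\rho=5/4$ and $\delta=\delta_0p^2$, then all eigenvalues except possibly the smallest one lie in an interval $[1/C,C]$. Here, $C$ depends only on $\delta_0$, no matter how much finer the neighbors are. We exclude the smallest eigenvalue because it is affected by the $L^2$-term in $\widetilde d$, also for matching grids.
\end{remark}

\section{Conclusions}
\label{sec:6}

We have shown that a space of maximally smooth splines is almost contained in any such space of the same degree whose grid is finer by a fixed factor $\rho>1$, provided that the degree is large and the grid size is small. For non-nested uniform grids and large $q=\min\{p+1,1/h\}$, the largest principal angle is of exact order $q^{-2(\rho-1)}$.

For the local preconditioner of~\cite{MSSTT} with the usual penalty parameter, this leads to the threshold $\rho=5/4$ on the coarse side of an interface. On the fine side, Theorem~\ref{thm:prec}(c) confirms the suspected loss of robustness, so our results do not make the overall solver robust. They suggest assigning all interface terms to the coarser patch. We have not analyzed the outer iteration for that variant.

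The estimates are asymptotic in nature. The constants in our proofs are large and deteriorate as $\rho\to1$, and we have not determined the degree from which on the rates become visible in computations. The case of different degrees on the two sides of an interface remains open.

\end{document}
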